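# Reward-Inaction Automata Learn Mixed Saddle Points with Large Balanced Supports in Generic N Person Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A saddle point of an $N$ person zero-sum game is a profile of strategies that guarantee, against every coalition, payoffs adding up to zero. We study linear reward-inaction automata whose step size decreases as the reciprocal of their own reward count. Suppose that player $l$ mixes $d_l+1$ outputs at the saddle point, that $d=\sum d_l\ge6$, and that no $d_l$ exceeds $d/2$. We prove that in almost every game with this saddle point the automata converge to it with probability one, from every completely mixed start. This holds even for odd $d$, when the saddle point is a limit of other Nash equilibria with the same payoffs. The result also holds when exactly two players mix equally many outputs, or when nobody mixes. Weaker convergence statements are proved for all remaining supports.

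## 1. Introduction

A basic question about games of learning automata is whether players who observe only their own rewards can find optimal strategies. Okamura, Kanaoka, Okada and Tomita [1] raised it for three person zero-sum games. They defined a pure saddle point and studied convergence to it, with positive probability, under the linear reward-inaction scheme $L_{R-I}$. They left mixed optimal strategies as an open problem.

For two players, Lakshmivarahan and Narendra [2] approached mixed solutions by adding a small penalty term. Beggs [3] studied the model of Erev and Roth [4], which for binary rewards is $L_{R-I}$ with a decreasing step. He proved convergence of strategies in two person constant-sum games with a unique equilibrium, if it is pure or the game is $2\times2$.

For more players, a game with a completely mixed saddle point is a harmonic game. In such games the replicator dynamics are recurrent, while optimistic methods using whole payoff vectors approach Nash equilibria [5, 6]. Random search also finds Nash equilibria of generic games [7]. For $N\ge3$, however, a Nash equilibrium need not be a saddle point, and it need not protect a player against a coalition.

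We show that $L_{R-I}$ with the step of [4] finds the saddle point itself. The result is Theorem 2. It applies to almost every game with a given saddle point, under the support conditions in the abstract. These conditions hold, for example, when three or more players each mix $r\ge3$ outputs.

Two obstacles must be removed. First, the strategies could keep moving while all expected payoffs stay constant. We exclude this by following such a motion to infinity in the complex domain. Second, the automata could stop at one of the other Nash equilibria. We show that all those which they could approach are unstable.

Sections 2 and 3 describe the automata and the game. Section 4 proves the convergence theorems, and Section 5 gives an example. The algebraic arguments are in the Appendix.

## 2. Formulation of Learning Automaton

Player $l$ has a finite output set $Y_l$ and a probability vector $P_l(t)=(p_{la}(t))_{a\in Y_l}$, with all $p_{la}(0)>0$. It draws an output $a$ from $P_l(t)$. After a penalty the vector is unchanged. After a reward,

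$$P_l(t+1)=(1-\beta)P_l(t)+\beta e_a,\qquad \beta=\frac1{c_l(t)+1}.\tag{1}$$

Here $e_a$ is a unit vector, and $c_l(t)$ is an arbitrary constant $c_l(0)>0$ plus the number of rewards received so far. A constant $\beta$ would not allow convergence to a mixed vector, since the jumps would not tend to zero.

Put $c_{la}=c_lp_{la}$. Then (1) says that a reward for output $a$ adds one to $c_{la}$. The scheme uses no information about the game or the number of players.

## 3. N Person Zero-sum Game of Automata

The payoffs are functions $M^l:\prod_jY_j\to(-1,1)$ with $\sum_{l=1}^NM^l=0$, extended multilinearly to mixed strategies. The players draw their outputs independently. Given the outputs, they are rewarded independently with probabilities $R_l=(1+M^l)/2$, as in [1]. The subscript $-l$ refers to all players other than $l$.

For $t\ge1$ put $q_{la}=c_{la}/t$ and $Q_l=\sum_aq_{la}$, so that $p_{la}=q_{la}/Q_l$. Then

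$$q(t+1)-q(t)=\frac{G(q(t))+\xi(t+1)}{t+1},\qquad G_{la}(q)=p_{la}R_l(a,p_{-l})-q_{la},\tag{2}$$

where the $\xi(t)$ are bounded martingale differences. The field $G$ is smooth where all $Q_l>0$.

We use the following standard fact [8, Sections 4 and 5]. Almost surely, if $q(t)$ stays in a compact subset of that region, its set of limit points is compact, connected and invariant under $\dot q=G(q)$.

## 4. Collective Behavior of Automata

### SADDLE POINT

**(Definition 1)** A mixed profile $x^*$ is a *saddle point* with values $v_l$ if $\sum_lv_l=0$ and

$$M^l(x_l^*,a_{-l})\ge v_l\qquad\text{for all }l\text{ and all }a_{-l}.$$

For pure $x^*$ this is condition (24) of [1]. The games having a saddle point are the inessential games of von Neumann and Morgenstern [9].

Let $S_l$ be the support of $x_l^*$. Outputs outside $S_l$ are called *unused*. Put

$$w_l=\frac{1+v_l}2,\qquad g_l(p)=R_l(x_l^*,p_{-l})-w_l\ge0,\qquad H(p)=\sum_lw_l\sum_{a\in S_l}x^*_{la}\log p_{la}.$$

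Since $\sum_lg_l(x^*)=0$, every $g_l$ vanishes on $S=\prod_lS_l$. In particular $0<w_l<1$. We call the saddle point *strict* if $R_l(b,x^*_{-l})<w_l$ for every unused output $b$ of every player $l$.

**(Theorem 1)** In every game with a saddle point $x^*$, the following hold almost surely.

(a) $Q_l(t)\to w_l$ for every $l$.

(b) $\liminf p_{la}(t)>0$ for $a\in S_l$, and $H(P(t))$ has a finite limit.

(c) If $x^*$ is strict, the probability of every unused output tends to zero.

*proof.* We use a logarithmic counterpart of the product of probabilities considered in [1]. Related functions for two players occur in [3, 10].

Let $\psi$ be the digamma function. It is increasing on $(0,\infty)$, with $\psi(c+1)-\psi(c)=1/c$ and $\psi(c)-\log c\to0$ as $c\to\infty$. Define

$$L(t)=\sum_l\Big[Q_l+w_l\sum_{a\in S_l}x^*_{la}\big(\psi(t+1)-\psi(c_{la})\big)\Big].$$

Each term is bounded below, because $c_{la}(t)\le c_{la}(0)+t$. Write $E_t$ for conditional expectation at time $t$, and $\Delta$ for the next increment. Then

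$$E_t\Delta Q_l=\frac{R_l(P)-Q_l}{t+1},\qquad E_t\Delta\psi(c_{la})=\frac{R_l(a,P_{-l})}{tQ_l}.\tag{3}$$

Since $\sum_lR_l=\sum_lw_l$, we obtain

$$E_t\Delta L\le\frac1{t+1}\sum_l\Big[2w_l-Q_l-\frac{w_l(w_l+g_l)}{Q_l}\Big]=-\frac1{t+1}\sum_l\frac{(Q_l-w_l)^2+w_lg_l}{Q_l}.$$

Thus $L(t)$ converges almost surely, and $q_{la}$ stays away from zero for $a\in S_l$. As $Q_l$ is bounded, also $\sum_t[(Q_l-w_l)^2+g_l]/t<\infty$. The bracket changes by $O(1/t)$ at each step, so it tends to zero. This gives (a), and convergence of $L$ then gives (b).

Eventually $P_l\ge\delta x_l^*$ for all $l$, with some random $\delta\in(0,1)$. For $b\notin S_j$, multilinearity and nonnegativity of the $g_l$ give

$$\sum_lg_l(P)\ge\delta^Np_{jb}\sum_{l\ne j}g_l(b,x^*_{-j})=\delta^Np_{jb}\big(w_j-R_j(b,x^*_{-j})\big).$$

The left side tends to zero, which proves (c). Q.E.D.

**(Definition 2)** Fix the output sets, $x^*$, and values $v_l\in(-1,1)$ with sum zero. The games having this saddle point and these values form a convex set $\mathcal G$. A property holds for *almost every game* if it holds on $\mathcal G$ outside a proper algebraic subset of its affine hull.

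Put $d_l=|S_l|-1$ and $d=\sum_ld_l$. Let $n$ be the number of players with $d_l>0$. The supports are *balanced* if $2d_l\le d$ for all $l$.

In almost every game $x^*$ is strict. Indeed, each failure of strictness is an affine equation, so one strict example suffices. To obtain it, start from $M^l\equiv v_l$ and make a player who chooses an unused output pay a small amount to each other player.

### REST POINTS

Define the *reduced game* by $A_l=R_l-w_l$ on $S$. It satisfies

$$\sum_lA_l=0,\qquad A_l(x_l^*,\cdot)=0.\tag{4}$$

Every small solution of (4) comes from a game in $\mathcal G$: let the unused outputs of player $l$ act as $x_l^*$. Hence a property of generic solutions of (4) holds for almost every game.

Write $\phi_l(x)=(A_l(a,x_{-l}))_{a\in S_l}$. By (4),

$$x_l^*\cdot\phi_l(x)=0,\qquad\sum_lx_l\cdot\phi_l(x)=0,\qquad\phi(x^*)=0.\tag{5}$$

**(Definition 3)** A *rest point* is a mixed profile $X$ with supports exactly $S_l$ and $\phi(X)=0$. It corresponds to the zero $q^X=(w_lX_l)_l$ of $G$. Let $F$ be the invariant subspace on which all unused coordinates of $q$ vanish. The rest point is *unstable* if $G'(q^X)|_F$ has an eigenvalue with positive real part.

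The next two propositions are proved in the Appendix.

**(Proposition 1)** In almost every game, every positive solution of

$$w_l\dot x_{la}=x_{la}\phi_{la}(x)\qquad(a\in S_l)\tag{6}$$

that satisfies $\sum_ax_{la}\equiv1$ for every $l$ is constant.

**(Proposition 2)** In almost every game the following hold.

(i) If $2d_k>d$, every rest point has $X_l=x_l^*$ for all $l\ne k$.

(ii) If the supports are balanced, a connected set of rest points on which $H$ is constant has at most one point.

(iii) If the supports are balanced, and $d\ge6$ or $n\le2$, every rest point other than $x^*$ is unstable.

We also need a result of the type proved by Pemantle [11]; see also [8, Section 9] and [12]. Our rest points are not isolated, and the noise degenerates outside $F$, so we give a direct proof.

**(Proposition 3)** If $X$ is unstable, then $q^X$ has a neighborhood in which $q(t)$ eventually remains with probability zero.

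*proof.* Put $\Gamma=G'(q^X)$. Choose a small $\mu>0$ such that $\Gamma-\mu I$ is hyperbolic and has an unstable direction in $F$. Take Lyapunov forms of opposite signs on its unstable and stable subspaces. This gives a symmetric bilinear form $B$, positive on some vector of $F$, with $B(\delta,(\Gamma-\mu I)\delta)\ge|\delta|^2$. On a small ball $\mathcal N$ about $q^X$ we then have

$$2B(\delta,G(q)-G(q'))\ge2\mu B(\delta,\delta)+|\delta|^2,\qquad\delta=q-q'.$$

Run two independent copies of the process from the same state at time $t$. Let $\delta(s)$ be their difference and put $b_s=B(\delta(s),\delta(s))$. While both copies are in $\mathcal N$ and $b_s\ge K/s$, with $K$ a large constant, (2) gives

$$E_s\Delta b\ge\frac{2\mu b_s+|\delta|^2/2}{s+1},\qquad|\Delta b|\le\frac{C|\delta|}s\le\frac{b_s}2.$$

Use the inequality $(b+\Delta b)^{-1}\le b^{-1}-b^{-2}\Delta b+2b^{-3}(\Delta b)^2$. For large $K$ it yields

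$$E_s\,b_{s+1}^{-1}\le\Big(1-\frac{2\mu}{s+1}\Big)b_s^{-1}.\tag{7}$$

Suppose $b_{2t}\ge K/t$. From time $2t$ on, stop when a copy is outside $\mathcal N$ or $b_s<K/(2t)$. By (7) and optional stopping, the second reason applies with probability at most $1/2$. Stopping is certain, since $b_s$ is bounded and the product of the factors in (7) tends to zero. So a copy leaves $\mathcal N$ with conditional probability at least $1/2$.

Now let $t\to\infty$ and let the starting state tend to $q^X$. By the inequalities of Doob and Gronwall, on $[t,2t]$ both copies stay within $o(1)$ of $q^X$ and $\delta=O(t^{-1/2})$, in probability. Hence, up to a term tending to zero in probability,

$$\sqrt t\,\delta(2t)=\sum_{s=t+1}^{2t}\frac{\sqrt t}s\Big(\frac{2t}s\Big)^{\Gamma}\big(\xi(s)-\xi'(s)\big).$$

At $q^X$ the increment of $(c_{la})$ lies in $F$. It equals zero, and each coordinate vector of $F$, with positive probability. The martingale central limit theorem therefore gives a Gaussian limit with support $F$. Consequently the probability of $b_{2t}\ge K/t$ stays bounded away from zero.

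The two copies have the same law. Thus there are $\gamma>0$ and a neighborhood $\mathcal N'\subset\mathcal N$ such that, from any state in $\mathcal N'$ at any large time, the process leaves $\mathcal N$ with probability at least $\gamma$. By Lévy's zero-one law, $\mathcal N'$ has the required property. Q.E.D.

### CONVERGENCE

**(Theorem 2)** For almost every game with saddle point $x^*$ and values $v$, and all positive initial weights $c_{la}(0)$, the following hold with probability one.

(a) If the supports are balanced, and $d\ge6$ or $n\le2$, then $P(t)\to x^*$.

(b) For all balanced supports, $P(t)$ converges to a Nash equilibrium with supports $S_l$ and payoffs $v_l$.

(c) If $2d_k>d$ for some $k$, then $P_l(t)\to x_l^*$ for every $l\ne k$.

*proof.* By Theorem 1, every limit point of $q(t)$ has the form $(w_lx_l)_l$, where $x_l$ is a probability vector with support $S_l$. The limit set is invariant, and on it $\dot q=G(q)$ becomes (6). By Proposition 1, all limit points of $P(t)$ are rest points. Proposition 2(i) now gives (c).

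Suppose that the supports are balanced. The limit set is connected, and $H$ is constant on it. By Proposition 2(ii), $P(t)$ converges to a rest point $X$. Every output in $S_l$ earns $v_l$ against $X_{-l}$.

Suppose that an unused output $b$ earns more. The increments of $\psi(c_{lb})$ are bounded and nonnegative. By (3) and the conditional Borel–Cantelli theorem,

$$\frac{\psi(c_{lb}(t))}{\log t}\to\frac{R_l(b,X_{-l})}{w_l}>1.$$

This contradicts $c_{lb}(t)\le c_{lb}(0)+t$, and (b) follows.

Finally, countably many of the neighborhoods in Proposition 3 cover all unstable rest points. Hence $X$ is almost surely not unstable, and Proposition 2(iii) gives (a). Q.E.D.

## 5. Example

Let three players have four outputs each, and let $x^*$ be completely mixed. Then $d=9$ and the supports are balanced.

Project $\phi(x)$ orthogonally onto the tangent space of the product of simplices. By (5), the resulting field is orthogonal to $x-x^*$ and vanishes only where $\phi$ does. It is therefore tangent to every small sphere about $x^*$. These spheres have dimension eight, so each contains a zero. Thus there are uncountably many Nash equilibria near $x^*$, all paying exactly $v$. The same argument applies to any strict saddle point with odd $d$.

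In almost every game, a player with $X_l\ne x_l^*$ at such an equilibrium can be held below $v_l$ by the others. Otherwise $A_l(X_l,\cdot)\ge0$, and $A_l(X_l,x^*_{-l})=0$ forces $A_l(X_l,\cdot)=0$. By (4), $(X_l,x^*_{-l})$ would then be a rest point. Appendix D excludes this.

By Theorem 2(a), the automata almost surely converge to none of these equilibria. Their limit is $x^*$, although no coalition is ever formed against them during play.

## 6. Conclusions

For generic games with balanced supports and $d\ge6$, the mixed problem of [1] is solved by $L_{R-I}$ with the step (1). The limit is the saddle point itself, with probability one. The following questions are not settled here.

1) Six balanced cases are covered only by Theorem 2(b). The support sizes of their mixing players are $(2,2,2)$, $(3,2,2)$, $(3,3,2)$, $(2,2,2,2)$, $(3,2,2,2)$ and $(2,2,2,2,2)$. Must the limit be the saddle point there too?

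2) Does the strategy of player $k$ converge in Theorem 2(c)?

3) What is the rate of convergence?

## Appendix

### A. Counting conditions

Players with $d_l=0$ have $A_l=0$ and are omitted. If $n\le1$, then $A=0$ and Propositions 1 and 2 are immediate. Assume $n\ge2$.

We allow complex solutions $A$ of (4). *Generic* means outside a proper algebraic subset of this vector space. The real points of such a subset form a proper real algebraic subset.

We repeatedly use the theorem on dimensions of fibers in the following form. Suppose that an object depends algebraically on $m$ parameters, and that each choice restricts $A$ to codimension at least $c$. We then speak of $c$ *conditions*. For generic $A$, the admissible objects form a set of dimension at most $m-c$, which is empty if $c>m$.

Let $\sigma$ denote the sum of coordinates, and $\odot$ the coordinatewise product. Put $E_l=\{y\in\mathbb C^{S_l}:y\cdot x_l^*=0\}$, a space of dimension $d_l$.

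Let $X=(X_l)$ consist of nonzero complex vectors. Call player $l$ *displaced* if $X_l\notin\mathbb Cx_l^*$. Choose a complement $T_j$ of $\mathbb CX_j$. Let $\Psi_{lj}:T_j\to E_l$ be the derivative of $\phi_l$ with respect to $x_j$ at $X$. We call $(\Psi_{lj})_l$ column $j$. By (5),

$$\Psi_{jj}=0,\qquad U_j\cdot\phi_j(X)+\sum_lX_l\cdot\Psi_{lj}U_j=0\quad(U_j\in T_j).\tag{A1}$$

**(Lemma 1)** Fix $X$ and let $A$ vary.

(a) If $k$ is displaced, the vectors $\phi_j(X)\in E_j$, $j\ne k$, are arbitrary.

(b) If two players are displaced, $\phi(X)$ is subject only to $\sum_lX_l\cdot\phi_l=0$.

(c) If two players other than $j$ are displaced, column $j$ can be changed arbitrarily, subject to (A1), without changing $\phi(X)$ or any other column.

*proof.* A *bet* between $j$ and $k$ is the solution of (4) given by

$$A_j=-A_k=(\alpha\cdot x_j)(\beta\cdot x_k)\prod_{i\ne j,k}f_i(x_i),\qquad\alpha\in E_j,\ \beta\in E_k,$$

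where the $f_i$ are linear and all other payoffs vanish. If $f_i(X_i)=1$, it gives $\phi_j=(\beta\cdot X_k)\alpha$ and $\phi_k=-(\alpha\cdot X_j)\beta$.

Taking $\beta\cdot X_k=1$ proves (a). For (b), it remains to add to $\phi_k$ alone any $\beta\in E_k$ with $\beta\cdot X_k=0$. Use a second displaced player $j$ and $\alpha\cdot X_j=-1$. For (c), add games $f(x_j)A'$, where $f(X_j)=0$ and $A'$ solves (4) for the other players, and apply (b) to $A'$. Q.E.D.

Call $X$ *critical* if, for every $l$, the vector $\phi_l(X)$ is constant on the support of $X_l$ and $X_l\cdot\phi_l(X)=0$. Call player $l$ *interior* if $X_l$ has support $S_l$ and $\sigma(X_l)\ne0$.

**(Lemma 2)** Let $A$ be generic and $X$ critical. Suppose that $\sigma(X_1)=0$, that $X_1$ has support $I\ne S_1$, and that some other player is displaced. Put $m=|I|-1$ and $e=d-d_1$, and let $\lambda$ be the value of $\phi_1(X)$ on $I$. Then:

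(a) Every player $l\ge2$ is interior and displaced.

(b) The numbers $\lambda$ and $\phi_{1a}(X)$, $a\notin I$, are distinct and nonzero.

(c) We have $m\le e$, and $d_k\le m-1+e-d_k$ for $k\ge2$. In particular $n\ge3$.

Moreover, for the points described in (a), criticality imposes exactly as many conditions as $X$ has projective parameters.

*proof.* Let $X_l$ have support size $s$. The contributions of player $l$ are as follows.

| Type of $X_l$ | Parameters | Conditions on $\phi_l\in E_l$ |
|---|---|---|
| $\sigma(X_l)=0$ | $s-2$ | $s-1$ |
| $\sigma(X_l)\ne0$, support not full | $s-1$ | $s$ |
| interior and displaced | $d_l$ | $d_l$ |
| not displaced | $0$ | $d_l$ |

The conditions imply $\sum_lX_l\cdot\phi_l=0$. By Lemma 1(b), exactly one of them is therefore redundant. Player 1 already contributes an excess of one. This proves (a) and the last assertion.

The only relation among the numbers in (b) is $x_1^*\cdot\phi_1=0$. It has at least two terms, all with positive coefficients. Each failure of (b) is thus a further condition.

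By Lemma 1(a), constancy of $\phi_1$ on $I$ imposes $m$ conditions, which involve only the $e$ parameters of $X_{-1}$. Similarly, $\phi_k=0$ imposes $d_k$ conditions, which involve only the $m-1+e-d_k$ parameters of $X_{-k}$. This gives the inequalities in (c). For $n=2$ they would read $m\le d_2\le m-1$. Q.E.D.

### B. Motion at infinity

The proof of the next lemma adapts Bott's vanishing argument [13]. Related arguments locate singular points on invariant varieties [14]. Moeckel [15] studied orbits of constant potential in celestial mechanics through their behavior at infinity.

**(Lemma 3)** Let $W$ be an irreducible complex affine variety of dimension $k\ge1$. Let $D$ be a polynomial vector field tangent to $W$ and not identically zero on it. Fix finitely many nonzero vector-valued rational functions on $W$. Then there are a sequence of points $x\in W$, avoiding any prescribed proper subvariety, and a sequence of scalars $\ell\ne0$, such that

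$$\|x\|\to\infty,\qquad Dx=\ell x+o(|\ell|\,\|x\|).\tag{A2}$$

For each of the given functions $u$ there are also scalars $\kappa$ along this sequence with

$$Du=\kappa u+o(|\ell|\,\|u\|).\tag{A3}$$

*proof.* By resolution of singularities, choose a smooth projective model $\overline W$ on which $[1:x]$ and all the $[u]$ are morphisms. Locally write $(1,x)=g_\alpha s_\alpha$, where $g_\alpha$ is rational and $s_\alpha$ is a nowhere vanishing holomorphic vector. The ratios $g_\alpha/g_\beta$ define, up to duality, the pullback $\Lambda$ of the hyperplane bundle. We have $c_1(\Lambda)^k=\deg W>0$.

In local coordinates $z_1,\dots,z_k$, consider

$$[Dg_\alpha/g_\alpha:Dz_1:\dots:Dz_k].$$

A change of chart acts on this point by an invertible holomorphic matrix fixing $[1:0:\dots:0]$. We thus have a rational section of a projective bundle. It becomes a morphism on some smooth projective modification $W'\to\overline W$.

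We claim that this morphism takes the value $[1:0:\dots:0]$. Otherwise, near each point of $W'$, one of the forms

$$\theta_\alpha=\frac{Dg_\alpha/g_\alpha}{Dz_i}\,dz_i$$

is holomorphic. On a refined cover, the cocycle $d\log(g_\alpha/g_\beta)-\theta_\alpha+\theta_\beta$ represents a nonzero multiple of the pullback of $c_1(\Lambda)$ in $H^1(W',\Omega^1)$. All its forms annihilate $D$, so the exterior product of any $k$ of them vanishes. Hence $c_1(\Lambda)^k=0$, a contradiction.

Approach a point with that value through general points of $W$, and put $\ell=Dg_\alpha/g_\alpha$. Then $Df=o(|\ell|)$ for every $f$ holomorphic near the image point in $\overline W$. Each $u$ is a scalar multiple of a nonvanishing holomorphic vector there, which gives (A3). Likewise

$$D(1,x)=\ell(1,x)+o(|\ell|\,\|(1,x)\|).$$

The first coordinate forces $\|x\|\to\infty$, and (A2) follows. Q.E.D.

### C. Proof of Proposition 1

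Let $A$ be generic, and suppose that a nonconstant solution exists. Let $W$ be its complex Zariski closure, and let $D$ be the field (6). The solution is analytic, so $W$ is irreducible. The field $D$ is tangent to $W$, and on $W$ we have $\sigma(x_l)=1$ and $x_l\cdot\phi_l(x)=0$.

For each choice of a player $i$ and $a_0\in S_i$, form $\hat x$ from $x$ by replacing $x_i$ with $x_i/x_{ia_0}$. Apply Lemma 3 to all the vectors $x_l$ and all those vectors $D\hat x$ that are not identically zero. Take the sequence to avoid the coordinate hyperplanes. We pass to subsequences without comment.

**Step 1. The limit is critical.** Let $x_l/\|x_l\|\to X_l$, and number the players so that $\|x_1\|$ is largest. Then $\sigma(X_1)=0$. By (A2),

$$|\ell|\,\|x\|=O(\|Dx\|)=O\Big(\prod_j\|x_j\|\Big).$$

Divide (A3) for $x_l$ by $\prod_j\|x_j\|$. In the limit, $X_l\odot\phi_l(X)\in\mathbb CX_l$. Hence $X$ is critical.

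Let $I$ be the support of $X_1$. Again by (A2),

$$\phi_{1a}(x)=w_1\ell\,(1+o(1))\qquad(a\in I).\tag{A4}$$

Since $x_1^*\cdot\phi_1=0$, it follows that $I\ne S_1$.

**Step 2. Another player is displaced.** Suppose not. Then $\eta=(x_l-x_l^*)_{l\ge2}\to0$. Consider the bilinear form

$$(y,\eta)\mapsto\sum_{l\ge2}A_1(y,\eta_l,x^*_{-\{1,l\}}),$$

where $y$ is supported on $I$, and $y$ and all $\eta_l$ have sum zero. Bets produce every bilinear form on these spaces, so this one has full rank for generic $A$.

Criticality gives $\phi_l(X)=0$ for $l\ge2$. By (4), $X_1$ therefore lies in the left kernel. On the other hand, $\phi_1(x)=O(\|\eta\|)$ by (5). So (A4) shows that $\eta\ne0$ and $y\cdot\phi_1(x)=o(\|\eta\|)$. Thus the limit of $\eta/\|\eta\|$ lies in the right kernel. A form of full rank cannot have two nonzero kernels.

**Step 3. The limiting velocity.** Lemma 2 now applies. Fix $a_0\in I$, and use the corresponding $\hat x$. Normalize $X$ so that $\hat x\to X$. Take $T_1=\{y:y_{a_0}=0\}$ and $T_l=\ker\sigma$ for $l\ge2$. Put

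$$\varepsilon=1/x_{1a_0}=\sigma(\hat x_1)\to0,\qquad u=D\hat x.$$

With $\phi$ now evaluated at $\hat x$, (6) reads

$$w_1u_{1a}=\hat x_{1a}(\phi_{1a}-\phi_{1a_0}),\qquad w_l\varepsilon u_l=x_l\odot\phi_l\quad(l\ge2).\tag{A5}$$

By (A4), $\ell\to\lambda/w_1\ne0$. Then (A3) for the vectors $x_l$ gives $u\to0$. Also $\sigma(u_1)=D\varepsilon=-\varepsilon\phi_{1a_0}/w_1$, so

$$u_1\ne0,\qquad\varepsilon=O(\|u_1\|).\tag{A6}$$

In particular $u$ is among our chosen functions, and $Du=\kappa u+o(\|u\|)$. Differentiating (A5) gives

$$w_1Du_{1a}=(\phi_{1a}-\phi_{1a_0})u_{1a}+\hat x_{1a}(D\phi_{1a}-D\phi_{1a_0}),$$

$$x_l\odot D\phi_l=w_l(D\varepsilon+\varepsilon\kappa)u_l+o(|\varepsilon|\,\|u\|)\qquad(l\ge2).\tag{A7}$$

Since $D\phi=O(\|u\|)$, these equations show that $\kappa u_1/\|u\|$ and $\varepsilon\kappa$ are bounded. Define

$$U=\lim\frac u{\|u\|},\qquad Z=\lim\frac{w_1\kappa u_1}{\|u\|},\qquad\theta=\lim\varepsilon\kappa,\qquad\chi_l=\sum_j\Psi_{lj}U_j.$$

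In the limit we obtain

$$Z_a=(\phi_{1a}(X)-\lambda)U_{1a}+X_{1a}(\chi_{1a}-\chi_{1a_0}),\qquad X_l\odot\chi_l=w_l\theta U_l\quad(l\ge2).\tag{A8}$$

For $l\ge2$, (5) and (A5) show that every limiting direction of $u_l$ lies in

$$K_l=\Big\{y:\ \sigma(y)=0,\ \sum_ax^*_{la}y_a/X_{la}=0\Big\}.$$

This space has dimension $d_l-1$, because $l$ is displaced.

**Step 4. The count.** Fix $X$ and $\phi(X)$. By Lemma 1(c), the columns of $\Psi$ vary independently, subject only to (A1). We show that Step 3 imposes at least one net condition on them. By the last assertion of Lemma 2, this is impossible for generic $A$.

*Case 1: at least two of the $U_j$ are nonzero.* If $\kappa$ has a finite limit $\kappa_0$, then $\theta=0$ and $Z=w_1\kappa_0U_1$. For $a\notin I$, (A8) forces $U_{1a}=0$ unless $w_1\kappa_0=\phi_{1a}(X)-\lambda$. By Lemma 2(b), at most one such coordinate is nonzero, and it then fixes $\kappa_0$. If instead $\kappa\to\infty$, then $U_1=0$ and $Z$ is supported on $I\setminus\{a_0\}$.

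In either event $(U_1,Z,\theta)$ has at most $m+1$ parameters. Adding $U_l\in K_l$ for $l\ge2$, and removing the common scale of $(U,Z)$, leaves $m+e-n+1$ parameters.

Two columns contribute to $\chi$, and there is a third displaced player. So $\chi$ ranges over an affine hyperplane of $\bigoplus_lE_l$. Equations (A8) prescribe $m$ differences of $\chi_1$ and all the other $\chi_l$. They impose at least $m+e-1$ conditions, which exceeds the number of parameters since $n\ge3$.

*Case 2: only $U_1$ is nonzero.* Then $\kappa$ is bounded and $\chi=0$. By (A8), $\phi_1(X)$ is constant on the support of $U_1$. By (A1), $U_1\cdot\phi_1(X)=0$. Lemma 2(b) shows that $U_1$ is supported on $I$ and has sum zero. As $U_1\in T_1$, its direction has $m-2$ parameters. The equations $\Psi_{l1}U_1=0$ impose $e-1\ge m-1$ conditions.

*Case 3: only $U_k$ is nonzero, with $k\ge2$.* Its direction has $d_k-2$ parameters. Equations (A8) become

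$$\Psi_{lk}U_k=0\quad(l\ne1,k),\qquad Z_a=X_{1a}(\chi_{1a}-\chi_{1a_0}).$$

If $Z=0$, these impose at least $m+e-d_k-1$ conditions. By Lemma 2(c) this number is at least $d_k$, which suffices.

If $Z\ne0$, the direction of $u_1$ tends to that of $Z$. Put $u'=(u_j)_{j\ne k}$ and $U'=\lim u'/\|u'\|$. Then

$$U'\in\mathbb CZ\oplus\bigoplus_{l\ne1,k}K_l.$$

The vector $Z$ is determined by $U_k$ and column $k$. So the direction of $U'$ adds $e-d_k-n+2$ parameters, for a total of $e-n$.

Divide (A7) for player $k$ by $\|u'\|$. By (A6) the error tends to zero, and therefore

$$X_k\odot\sum_{j\ne k}\Psi_{kj}U'_j\in\mathbb CU_k.$$

The sum is an arbitrary element of $E_k$ as the columns $j\ne k$ vary. So this imposes $d_k-1$ conditions on those columns. Column $k$ is already subject to at least $e-d_k-1$ conditions. The total is at least $e-2>e-n$. Q.E.D.

### D. Proof of Proposition 2

Let $\mathcal Z$ be the zero set of $\phi$ in the product of the complex projective spaces.

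*Part (i).* If a player other than $k$ is displaced, then $\phi_k=0$ imposes $d_k$ conditions by Lemma 1(a). They involve only the $d-d_k<d_k$ parameters of $X_{-k}$. So this does not occur for generic $A$.

From now on the supports are balanced. Suppose that $k$ is the only displaced player. The equations $\phi_j=0$, $j\ne k$, impose $d-d_k$ conditions. By (5) they involve only the direction of $X_k$ modulo $x_k^*$, which has $d_k-1$ parameters. Thus generically $\mathcal Z$ has no such point. When $n=2$, $\phi_j$ depends only on $X_k$, and the same count gives $\mathcal Z=\{x^*\}$. We may therefore assume $n\ge3$.

At a point with two displaced players, $\phi=0$ imposes $d-1$ conditions by Lemma 1(b). Hence, for generic $A$, the set $\mathcal Z\setminus\{x^*\}$ has dimension at most one and misses any previously specified subvariety of codimension two.

*Part (ii).* A connected set of rest points with more than one point contains an arc of an algebraic curve. If $H$ is constant on the arc, then

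$$dH=\sum_{l,a}w_lx^*_{la}\,\frac{dp_{la}}{p_{la}}$$

vanishes on an irreducible complex projective curve in $\mathcal Z$. This curve has a point where $\sigma(X_j)=0$ for some $j$. By the codimension two statement, no other coordinate sum and no coordinate vanishes there. On a branch through that point, all the $p_{ja}$ have a pole of the same order $\nu\ge1$, while the other $p_{la}$ are finite and nonzero. The residue of $dH$ is then $-\nu w_j\ne0$, a contradiction.

*Part (iii).* On $F$, the mean equation for a mixing player is

$$\dot p_{la}=p_{la}(\phi_{la}-p_l\cdot\phi_l)/Q_l.$$

At a rest point $X$ its derivative with respect to $Q$ vanishes. So the eigenvalues of $G'(q^X)|_F$ include those of the $d\times d$ matrix with blocks

$$J_{lj}=\Theta_l\Psi_{lj},\qquad(\Theta_ly)_a=X_{la}(y_a-X_l\cdot y)/w_l.$$

Here $\Theta_l$ is an isomorphism from $E_l$ onto $T_l=\ker\sigma$. Condition (A1) says that $J$ has zero diagonal blocks and $hJ=0$, where $h_l(y)=X_l\cdot\Theta_l^{-1}y$. We have $h_l\ne0$ exactly when $l$ is displaced.

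In particular $\operatorname{tr}J=0$, as is familiar for the replicator dynamics. If $X$ is not unstable, all eigenvalues of the real matrix $J$ are therefore imaginary, and

$$\operatorname{tr}J^3=\operatorname{tr}J^5=0.\tag{A9}$$

We exclude (A9) for $X\ne x^*$. By the codimension two statement there are only two cases.

*Case 1: every player is displaced.* Choose bases of the $T_l$ on which $h$ takes the value one. By Lemma 1(c), $J$ ranges over all matrices with zero diagonal blocks and zero column sums.

Divide the players into three groups so that six basis vectors can be chosen as follows. Vectors 1 and 2 belong to the first group, vectors 3 and 4 to the second, and vector 5 to the third. Vector 6 lies outside the second group.

To see that this is possible, order $d_1\ge d_2\ge\cdots$. If $d_2\ge2$, use the groups $\{1\}$, $\{2\}$ and the rest; here $d-d_2\ge4$. If $d_2=1$, balance gives $n\ge4$. Then take the last two players as the second group and $\{2\}$ as the third.

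On these six vectors the following matrix is admissible, with zeros elsewhere:

$$J(s,r)=\begin{pmatrix}0&0&0&0&s&0\\0&0&r&0&r&0\\s&0&0&0&0&0\\0&r&0&0&-s-r&0\\-s&-r&s&r&0&0\\0&0&-s-r&-r&0&0\end{pmatrix}.$$

Counting closed walks gives

$$\operatorname{tr}J^3=3(s^3+r^3),\qquad\operatorname{tr}J^5=5s^2r^3-5(s^3+r^3)(s^2+sr+2r^2).$$

Their only common complex zero is $s=r=0$. The cone (A9) thus meets a two-dimensional subspace only at the origin, so it has codimension at least two. Together with $\phi(X)=0$ we have $d+1$ conditions and $d$ parameters.

*Case 2: exactly one player $i$ is not displaced, and $d_i=1$.* Now $X$ has $d-1$ parameters. It suffices to show that $\operatorname{tr}J^3$ is not identically zero on the games with $\phi(X)=0$. Placing $i$ last, write

$$J=\begin{pmatrix}J'&y\\z&0\end{pmatrix},\qquad\operatorname{tr}J^3=\operatorname{tr}J'^3+3zJ'y.$$

By Lemma 1(c), $y$ can be varied freely in $\ker h$. The row $z$ can also be varied freely. For its entries in block $j$, add a bet between $i$ and a third player with $f_j(X_j)=0$. This changes neither $\phi(X)$ nor any other block.

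If the trace always vanished, $J'$ would therefore always vanish on $\ker h$. It would have blocks $b_lh_j$ for some vector $b$. Its diagonal blocks are zero and the $h_l$ involved are nonzero, so $J'=0$.

However, $J'\ne0$ for some game with $\phi(X)=0$. If three players are displaced, this follows from Lemma 1(c). If only $j$ and $k$ are displaced, balance and $d\ge6$ give $d_j,d_k\ge2$. Take a bet between them with $f_i(X_i)=1$ and with nonzero $\alpha,\beta$ satisfying $\alpha\cdot X_j=\beta\cdot X_k=0$. It has $\phi(X)=0$ and $\Psi_{jk}\ne0$. Q.E.D.
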